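# Distribution of the reduced dynamics of complex open quantum systems: Gaussian replacement of averages over the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite bipartite quantum system whose Hamiltonian has an arbitrary fixed spectrum and Haar distributed eigenvectors. Gessner and Breuer computed the mean squared Hilbert-Schmidt norm of the reduced evolution of a self-adjoint operator. We approximate the entire joint distribution of this reduced operator at any $n$ times by an explicit quadratic function of Gaussian matrices. The spectrum enters only through the Fourier transform $f$ of the level density. At times with $|f(t)|$ bounded away from one, the error relative to the fluctuations is $O(n/\sqrt{d_E})$ in both the Hilbert-Schmidt and the trace norm, where $d_E$ is the dimension of the environment. This bound is uniform in the spectrum, the operator and the dimension $d_S$ of the open system. For a single time and each $d_S\ge3$ its order cannot be improved. Under the same condition on $f$, we also determine the mean trace norm for traceless operators up to constant factors, for all $d_S,d_E\ge2$.

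## I. Introduction

A statistical description of a complex open quantum system can be obtained by fixing the eigenvalues of the total Hamiltonian and drawing its eigenvectors at random. On a space $\mathcal H_S\otimes\mathcal H_E$ of dimension $d=d_Sd_E$, let $U_t=We^{-iDt}W^\dagger$, with $D=\mathrm{diag}(E_1,\dots,E_d)$ and $W$ Haar distributed. For a self-adjoint operator $M$, put
$$
\Delta_t=\mathrm{Tr}_E\{U_tMU_t^\dagger\},\qquad f(t)=\frac1d\sum_je^{-iE_jt}.
$$
The main result of Gessner and Breuer [1] is the exact average of the squared Hilbert-Schmidt norm,
$$
\langle\|\Delta_t\|^2\rangle=\tilde c_1\|M\|^2+\tilde c_2(\mathrm{Tr}M)^2+\tilde c_3\|\mathrm{Tr}_EM\|^2+\tilde c_4\|\mathrm{Tr}_SM\|^2, \tag{1}
$$
with coefficients determined by $d_S$, $d_E$, $f(t)$ and $f(2t)$. This is one moment of a random matrix at one time. It does not give the eigenvalues of $\Delta_t$, its correlations in time, or its trace norm, which measures the distinguishability of states. The present paper treats the joint distribution itself.

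The closest earlier work is that of Vinayak and Žnidarič [2], who proposed a noncentral Wishart description for pure initial states and supported it numerically. Low moments and equilibration bounds for Haar eigenvectors appear in Refs. [3–5]. Central limit theorems for a fixed number of traces are known from second order freeness [6] and, for Wigner dynamics, from Ref. [7]. Meckes and Meckes [8] proved Wasserstein bounds for linear functions of a Haar rotated matrix, including a Gaussian approximation of the marginal of a random pure state when $d_E$ is much larger than $d_S$. For uniformly distributed unitaries, decoupling theorems bound the trace distance [9], and its exact exponents for many copies of a state are known [10].

Our approximation concerns the whole matrix $\Delta_t$, which is quadratic in $U_t$. It requires no relation between $d_S$ and $d_E$, no assumption on the rank of $M$, and no limiting level density.

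Section II contains the three general results. Sections III–V apply them to initial correlations, pure state entanglement and equilibration. The moment estimates and the proofs of two coupling lemmas are collected in the appendices.

## II. Distribution of the reduced evolution in an open quantum system

We assume $d_S,d_E\ge2$ and $\mathrm{Tr}M=0$. Adding a multiple of the identity to $M$ only shifts $\Delta_t$ by a constant. We write $M_S=\mathrm{Tr}_EM$ and $\mathrm{tr}=\mathrm{Tr}/d$. The Hilbert-Schmidt, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Unless stated otherwise, $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

A *coupling* realizes given random objects on a common probability space. We extend and compose couplings by conditional sampling without further comment.

### A. The Gaussian model

Let $\Phi(Y)=\mathrm{Tr}_EY-(\mathrm{Tr}Y)I/d_S$. Real and imaginary parts of the Weyl unitaries provide $d_S^2-1$ orthogonal traceless Hermitian matrices $a$ with $\|a\|^2=d_S$ and $\|a\|_\infty\le\sqrt2$. With $\mathcal A$ the set of the operators $A=a\otimes I$,
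$$
\|\Phi(Y)\|^2=\frac1{d_S}\sum_{A\in\mathcal A}|\mathrm{Tr}AY|^2. \tag{2}
$$

Let $g_1,\dots,g_d$ be independent traceless $d\times d$ matrices from the Gaussian unitary ensemble (GUE), with $\langle\mathrm{Tr}g_j^2\rangle=d$. To a traceless diagonal matrix $\Lambda$ we associate
$$
V[\Lambda]=W\Lambda W^\dagger,\qquad G[\Lambda]=d^{-1/2}\sum_j\Lambda_{jj}\,g_j.
$$
These two centered families have the same covariance. For $X=V$ or $X=G$, and traceless $B,B'$,
$$
\langle\mathrm{Tr}(BX[\Lambda])\,\mathrm{Tr}(B'X[\Lambda'])\rangle=\frac{\mathrm{Tr}(BB')\,\mathrm{Tr}(\Lambda\Lambda')}{d^2-1}. \tag{3}
$$

Put $\Lambda_t=e^{-iDt}-f(t)I$, $\delta_t=\|\Lambda_t\|_\infty\le2$, $V_t=V[\Lambda_t]$ and $G_t=G[\Lambda_t]$. Since $U_t=f(t)I+V_t$,
$$
\Delta_t=|f(t)|^2M_S+\big[f(t)^*\Phi(V_tM)+\text{h.c.}\big]+\Phi(V_tMV_t^\dagger). \tag{4}
$$
The Gaussian model is
$$
\Gamma_t=\Phi\big[(f(t)I+G_t)\,M\,(f(t)I+G_t)^\dagger\big]. \tag{5}
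$$
Its law depends on the spectrum only through $f$, because $\mathrm{tr}\,\Lambda_t\Lambda_{t'}=f(t+t')-f(t)f(t')$ and $G_t^\dagger=G_{-t}$. By Eq. (3), it has the known depolarized mean [1,2],
$$
\langle\Gamma_t\rangle=\langle\Delta_t\rangle=\frac{d^2|f(t)|^2-1}{d^2-1}M_S. \tag{6}
$$

Finally, order the eigenvalues of $M$ so that $|m_1|\ge|m_2|\ge\cdots$, and let $r=d_S/d_E$. Split the spectral decomposition as $M=M_0+M_*$, where $M_0$ contains the terms with $i\le r$. Define
$$
K(M)=\|M_0\|_1+\sqrt r\,\|M_*\|=\sum_{i\le r}|m_i|+\Big(r\sum_{i>r}m_i^2\Big)^{1/2}. \tag{7}
$$
This is Holmstedt's expression for the interpolation functional between $\ell_1$ and $\ell_2$ [11]. Related functionals govern the trace distance in randomness extraction [12].

### B. The general result

**Theorem 1.** *For every spectrum, every traceless self-adjoint $M$ and all times $t_1,\dots,t_n$, there is a coupling of $(\Delta_{t_1},\dots,\Delta_{t_n})$ with $(\Gamma_{t_1},\dots,\Gamma_{t_n})$ such that, for each $t\in\{t_1,\dots,t_n\}$,*
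$$
\langle\|\Delta_t-\Gamma_t\|^2\rangle^{1/2}\lesssim\frac{n\,\delta_t}{\sqrt{d_E}}\,\frac{\|M\|}{\sqrt{d_E}},\qquad
\langle\|\Delta_t-\Gamma_t\|_1^2\rangle^{1/2}\lesssim\frac{n\,\delta_t}{\sqrt{d_E}}\,K(M). \tag{8}
$$

The small and the large eigenvalues of $M$ require different arguments. Fix traceless diagonal matrices $\Lambda_1,\dots,\Lambda_n$ with $\|\Lambda_j\|_\infty\le1$, and write $V_j=V[\Lambda_j]$ and $G_j=G[\Lambda_j]$. The small eigenvalues are handled by a central limit theorem, proved in Appendix B.

**Lemma 1.** *Let $d$ exceed a universal constant. Let $N$ be traceless and Hermitian, $Q$ a projector, and $\mu=\max\{\|N\|_\infty,\|N\|/\sqrt{d_S}\}$. There is a coupling such that, for all $j$,*
$$
\langle\|\Phi(Q(V_j-G_j)N)\|^2\rangle+\langle\|\Phi(V_jNV_j^\dagger-G_jNG_j^\dagger)\|^2\rangle\lesssim n^2\mu^2d_S/d_E^2 .
$$

For the large eigenvalues we couple rows and columns directly. Given a projector $P$ of rank $k$, put $Q=I-P$, $d'=d-k$ and
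$$
Y^\circ=QYQ-\frac{\mathrm{Tr}\,QY}{d'}Q,\qquad Y^\partial=Y-Y^\circ .
$$
This decomposition is orthogonal, and the families $(G_j^\partial)$ and $(G_j^\circ)$ are independent. The following lemma is proved in Appendix C.

**Lemma 2.** *Let $k\ge2$ and $d\ge6nk$. There is a coupling of $(G_j^\partial)$ with two copies $(V_j)$ and $(V'_j)$ of the Haar family that has the following properties. The family $(V'_j)$ is independent of $(G_j^\partial)$. The joint law is invariant under conjugation by unitaries commuting with $P$. With $\mathcal E_j=V_j-G_j^\partial-V_j'^\circ$, for all $j$ and all fixed $B$,*
$$
\|V_j-V'_j\|^2\lesssim nk,\qquad\langle|\mathrm{Tr}B\mathcal E_j|^2\rangle\lesssim nk\|B\|^2/d^2. \tag{9}
$$

*Proof of Theorem 1.* Discard times with $\delta_t=0$ and take $\Lambda_j=\Lambda_{t_j}/\delta_{t_j}$. We suppress the index $j$. For Hermitian $B$, consider the centered matrices
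$$
\Phi((V-G)B)\quad\text{and}\quad\Phi(VBV^\dagger-GBG^\dagger).
$$
Let $e_2(B)$ be the sum of their root mean square Hilbert-Schmidt norms, and define $e_1(B)$ likewise with the trace norm. Both are seminorms, and $e_1\le\sqrt{d_S}\,e_2$. By Eq. (4) it suffices to show
$$
e_2(M)\lesssim n\|M\|/d_E,\qquad e_1(M)\lesssim nK(M)/\sqrt{d_E}. \tag{10}
$$

For every coupling, Eq. (A7) gives $e_2(B)\lesssim\|B\|/\sqrt{d_E}$ and $e_1(B)\lesssim\|B\|_1$. This proves Eq. (10) if $d_E\le C_0n^2$. We therefore assume $d_E>C_0n^2$, with $C_0$ a large universal constant.

*Decomposition of $M$.* Let $P$ project onto the first $k=2d_S$ eigenvectors of $M$. Write
$$
M=cI+M_0+M_1+N,\qquad c=\frac{\mathrm{Tr}\,QM}{d'},\quad M_1=P(M_*-cI),\quad N=Q(M-cI).
$$
Then $N$ is traceless, $\|N\|\le\|M_*\|$ and $\|M_1\|\le2\|M_*\|$. Moreover,
$$
\|N\|_\infty\le2|m_{k+1}|\le2\|M_*\|/\sqrt{d_S}.
$$
Since $\mathrm{Tr}M=0$, we have $|c|\le\|PM\|_1/d'$. Together with $e_2(cI)\lesssim|c|\sqrt{d_S}$, this gives
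$$
e_2(cI)\lesssim\frac{\|M\|}{d_E},\qquad e_1(cI)\lesssim\frac{\|M_0\|_1+\sqrt{d_S}\|M_*\|}{d_E}\le\frac{K(M)}{\sqrt{d_E}}. \tag{11}
$$

*The coupling.* Take $(V,V',G^\partial)$ from Lemma 2. Given the family $V'$, sample a Gaussian family $G'$ according to Lemma 1, conditionally independently of everything else. Then $G=G^\partial+G'^\circ$ has the correct joint law, and
$$
V-G=\mathcal E+(V'-G')^\circ .
$$

*Large eigenvalues.* Let $B=PBP$ be Hermitian. Then $(V-G)B=\mathcal EB$, and Eq. (9) gives
$$
\langle|\mathrm{Tr}A\mathcal EB|^2\rangle\lesssim nk\|B\|^2/d^2,\qquad\langle\|\mathcal EB\|^2\rangle\lesssim nk\|B\|^2/d .
$$
Put $Y=VBV^\dagger-GBG^\dagger=\mathcal EBV^\dagger+GB\mathcal E^\dagger$. The real and imaginary parts of $G$ are multiples of GUE matrices. Hence the event $\|G\|_\infty>C$ contributes $O(e^{-d}\|B\|^2)$ to $\langle\|Y\|^2\rangle$ for a suitable constant $C$, and $\langle\|Y\|^2\rangle\lesssim nk\|B\|^2/d$.

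Invariance on the range of $Q$ now gives
$$
\langle|\mathrm{Tr}A^\circ Y|^2\rangle\le\frac{\|A\|^2\langle\|Y\|^2\rangle}{d'^2-1}\lesssim\frac{nk\|B\|^2}{d^2}.
$$
Since $\|A^\partial\|^2\lesssim k$, Eq. (A3) gives $\mathrm{Var}(\mathrm{Tr}A^\partial Y)\lesssim k\|B\|^2/d^2$. We conclude that
$$
e_2(B)\lesssim\sqrt n\,\|B\|/d_E,\qquad e_1(B)\lesssim\sqrt{n/d_E}\,\|B\|_1. \tag{12}
$$
The first bound uses Eq. (2). For the second, apply the estimates on $\|\mathcal EB\|$ and $\|Y\|$ to each rank one term of $B$, for which these matrices have rank at most two.

*Small eigenvalues.* The linear term is
$$
\mathrm{Tr}[A(V-G)N]=\mathrm{Tr}[AQ(V'-G')N]+\mathrm{Tr}(A\mathcal EN)+\frac{\mathrm{Tr}[P(V'-G')]\,\mathrm{Tr}AN}{d'} .
$$
By Eqs. (9) and (3), the last two terms have second moments $\lesssim nk\|N\|^2/d^2$.

For the quadratic term put $\xi(X)=\mathrm{Tr}(AXNX^\dagger)$ and $\xi^\circ(X)=\mathrm{Tr}(A^\circ X^\circ NX^{\circ\dagger})$. Both are bilinear forms in $(X,X^\dagger)$. Replacing $A$ by $A^\circ$ changes the coefficient tensor by $\|A^\partial\|\|N\|$ in Hilbert-Schmidt norm. Replacing then $QXQ$ by $X^\circ$ changes it by at most $2\|A^\circ\|\|N\|/\sqrt{d'}$. Thus Eq. (A3) gives
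$$
\mathrm{Var}[\xi(X)-\xi^\circ(X)]\lesssim k\|N\|^2/d^2\qquad\text{for }X=V,V',G,G'.
$$
We have $\xi^\circ(G)=\xi^\circ(G')$. With $Z=(V-V')^\circ$,
$$
\xi^\circ(V)-\xi^\circ(V')=\mathrm{Tr}(A^\circ ZNV^{\circ\dagger})+\mathrm{Tr}(A^\circ V'^\circ NZ^\dagger).
$$
By Eq. (9) and Eq. (A4), applied on the range of $Q$, this has second moment $\lesssim nk\|N\|^2/d^2$.

Therefore $\xi(V)-\xi(G)$ and $\xi(V')-\xi(G')$ differ by a centered variable of variance $\lesssim nk\|N\|^2/d^2$. Equation (2) and Lemma 1 yield
$$
e_2(N)\lesssim n\|M_*\|/d_E. \tag{13}
$$
Adding Eqs. (11)–(13), and using $e_1\le\sqrt{d_S}\,e_2$ for $M_1$ and $N$, proves Eq. (10). ∎

### C. The size of the fluctuations and the average trace norm

The next result shows that $\|M\|/\sqrt{d_E}$ and $K(M)$ are the actual sizes of the fluctuations when $|f(t)|$ stays away from one. At such times Eq. (8) is a relative error of order $n/\sqrt{d_E}$.

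**Theorem 2.** *Let $M$ be traceless and self-adjoint, and suppose $|f(t)|\le\theta<1$. For all $d_S,d_E\ge2$, with constants depending only on $\theta$,*
$$
\langle\|\Delta_t-\langle\Delta_t\rangle\|^2\rangle\asymp\frac{\|M\|^2}{d_E},\qquad\langle\|\Delta_t-\langle\Delta_t\rangle\|_1\rangle\asymp K(M),
$$
*and*
$$
\langle\|\Delta_t\|_1\rangle\asymp|f(t)|^2\|M_S\|_1+K(M). \tag{14}
$$
*The upper bounds hold at all times, with universal constants.*

The first quantity is known exactly from Eqs. (1) and (6); the new content is the two trace norm statements.

*Proof.* Write $x=\|\Delta_t-\langle\Delta_t\rangle\|_1$. Equations (4) and (A7) give the first upper bound. Applied separately to $M_0$ and $M_*$, they give $\langle x^2\rangle\lesssim K(M)^2$.

For the lower bounds we pair $\Delta_t$ with a random test operator, a device also used in Ref. [10]. For traceless Hermitian $B$, let $Y_B$ be $\Phi(V_tBV_t^\dagger)$ minus its mean. Equations (2), (3), (A5) and (A6) give
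$$
\langle\mathrm{Tr}\,\Delta_tY_B\rangle=\frac{(1-d_S^{-2})(1-|f|^2)^2}{d_E}\mathrm{Tr}MB+\frac{|\mathrm{tr}\Lambda_t^2|^2}{d^2}\mathrm{Tr}M_SB_S+O\Big(\frac{\|M\|\|B\|}{d\,d_E}\Big). \tag{15}
$$
Assume first that $d\ge d_0(\theta)$ is large and $M\ne0$. The choice $B=M$, the Cauchy-Schwarz inequality and Eq. (A7) prove the first lower bound.

Next we choose $B$ with $\|B\|_\infty\le4$, $\|B\|\le\sqrt r$ and $\mathrm{Tr}MB\ge K(M)/2$:

- If $r<1$, take $B=\sqrt rM/\|M\|$.
- If $r\ge1$ and $\|M_0\|_1\ge\sqrt r\|M_*\|$, take the traceless part of $\mathrm{sgn}\,M_0$.
- Otherwise, take the traceless part of $\sqrt rM_*/\|M_*\|$. The bound on $\|B\|_\infty$ follows from $\lfloor r\rfloor\|M_*\|_\infty\le\|M_0\|_1<\sqrt r\|M_*\|$.

The middle term of Eq. (15) is nonnegative if $r<1$. If $r\ge1$, it is absorbed in the error term, because $|\mathrm{Tr}M_SB_S|\le d_E\|M\|\|B\|$. In all cases $\|M\|\|B\|\le\sqrt d\,K(M)$. Hölder's inequality and Eq. (A8) therefore give
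$$
\frac{K(M)}{d_E}\lesssim\langle x\|Y_B\|_\infty\rangle\le\langle x\rangle^{1/2}\langle x^2\rangle^{1/4}\langle\|Y_B\|_\infty^4\rangle^{1/4}\lesssim\frac{\langle x\rangle^{1/2}K(M)^{1/2}}{d_E},
$$
so $\langle x\rangle\gtrsim K(M)$.

For the finitely many dimensions with $d<d_0$, compactness reduces both lower bounds to the statement that $\Delta_t$ is not constant when $M\ne0$ and $\Lambda_t\neq0$. By the Schur relations of Appendix A, it suffices that $(Y\otimes Y')_{++}\ne0$ for nonscalar $Y,Y'$. For orthonormal $u,v$, the tensor $(uv^\dagger)^{\otimes2}$ lies in the $++$ subspace. Its inner product with $Y\otimes Y'$ is $(u^\dagger Yv)(u^\dagger Y'v)$. This is a product of two nonzero real analytic functions on a connected manifold, so it does not vanish identically.

Finally, $\langle\|\Delta_t\|_1\rangle\asymp\|\langle\Delta_t\rangle\|_1+\langle x\rangle$. Equation (14) follows from Eq. (6) and $\|M_S\|_1\le\|M\|_1\le d_EK(M)$. ∎

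### D. Optimality of the rate

**Theorem 3.** *For all $d_S\ge3$ and $d_E\ge2$ there are a spectrum, a traceless self-adjoint $M\ne0$ and a time with $|f(t)|^2\le5/8$ such that every coupling satisfies*
$$
\langle\|\Delta_t-\Gamma_t\|^2\rangle^{1/2}\gtrsim\|M\|/d_E,\qquad\langle\|\Delta_t-\Gamma_t\|_1^2\rangle^{1/2}\gtrsim K(M)/\sqrt{d_E}.
$$

*Proof.* Take mutually orthogonal projectors $\pi_1,\pi_2,\pi_3$ of rank $\ell=\lfloor d_S/3\rfloor$ on $\mathcal H_S$ and a unit vector $e\in\mathcal H_E$. Put $M=(\pi_1-\pi_3)\otimes ee^\dagger$. Let $D$ be a projector of rank $\nu d=\lfloor d/3\rfloor$, so that $1/4\le\nu\le1/3$. Define
$$
\mathcal T(Y)=\mathrm{Tr}(\pi_1Y\pi_2Y\pi_3Y),\qquad\varphi(t)=\langle\mathcal T(\Delta_t)\rangle-\langle\mathcal T(\Gamma_t)\rangle .
$$
The function $\varphi$ is a trigonometric polynomial of degree at most three.

For small $t$, both models equal $M_S-it\,\Phi([X,M])+O(t^2)$, with $X=V[D-\nu I]$ or $X=G[D-\nu I]$. Hence the expansion of $\langle\mathcal T\rangle$ starts with $2it^3\ell^3\langle X_{12}X_{23}X_{31}\rangle$. This moment vanishes in the Gaussian model. In the Haar model the Weingarten formula [13] gives
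$$
\langle X_{12}X_{23}X_{31}\rangle=\frac{d\,\mathrm{Tr}X^3}{(d^2-1)(d^2-4)}=\frac{d^2\nu(1-\nu)(1-2\nu)}{(d^2-1)(d^2-4)} .
$$
Thus $|\varphi'''(0)|\gtrsim d_S/d_E^2$. All norms on the trigonometric polynomials of degree at most three are equivalent. So $|\varphi(t)|\gtrsim d_S/d_E^2$ for some $t\in[\pi/2,\pi]$, and at such a time $|f(t)|^2\le5/8$.

Subtracting the common mean (6) does not change $\mathcal T$. By Eq. (A8), the operator norms of both centered matrices are $O(d_E^{-1/2})$ in $L^4$. Moreover,
$$
|\mathcal T(Y)-\mathcal T(Y')|\le3\|Y-Y'\|_1\max\{\|Y\|_\infty,\|Y'\|_\infty\}^2 .
$$
Every coupling therefore has $\langle\|\Delta_t-\Gamma_t\|_1^2\rangle^{1/2}\gtrsim d_S/d_E$. Both claims follow, since $\|M\|\le\sqrt{d_S}$, $K(M)\le2\sqrt r\|M\|$ and $\|\cdot\|_1\le\sqrt{d_S}\|\cdot\|$. ∎

## III. Correlations in bipartite systems

Let $\rho$ and $\rho'$ be states with the same marginal on $\mathcal H_S$. As in Ref. [1], $\rho'$ may be the product of the marginals of $\rho$, or its dephasing in the eigenbasis of $\rho_S$. For $|f(t)|\le\theta<1$, Theorem 2 gives, with constants depending on $\theta$,
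$$
\langle\|\rho_S(t)-\rho'_S(t)\|_1\rangle\asymp K(\rho-\rho').
$$
This determines the mean bias of the best measurement on the open system that tests for the initial correlations. If $d_S\le d_E$, it is of order $\sqrt{d_S/d_E}\,\|\rho-\rho'\|$. In that range the Hilbert-Schmidt measure of correlations used in Ref. [1] also governs the operational distinguishability.

The same estimate holds for a uniformly distributed unitary in place of $U_t$. Indeed, its eigenvectors can be taken Haar distributed and independent of its eigenvalues, and $\langle|f|^2\rangle=d^{-2}$. One applies Theorem 2 conditionally on the eigenvalues.

## IV. System-environment pure state entanglement

For an initial vector $\psi$, take $M=\psi\psi^\dagger-I/d$ and define the Gaussian vectors $\phi_t=f(t)\psi+G_t\psi$. The contribution of $I/d$ to $\Gamma_t$ is centered and, by Eq. (A7), has root mean square norm $O((d\,d_E)^{-1/2})$. Theorem 1 thus gives, jointly for any $n$ times,
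$$
\big\langle\|\rho_S(t)-I/d_S-\Phi(\phi_t\phi_t^\dagger)\|^2\big\rangle^{1/2}\lesssim n/d_E .
$$
By the Hoffman-Wielandt inequality, the same bound holds for the ordered eigenvalues, and hence for the entanglement spectrum.

At one time, $\mathrm{Tr}_E\,\phi_t\phi_t^\dagger$ is a noncentral Wishart matrix of the kind proposed in Ref. [2], apart from the law of the single component of $\phi_t$ along $\psi$. That case can also be understood directly, since the component of $U_t\psi$ orthogonal to $\psi$ has a uniformly distributed direction. Theorem 1 extends the description to several times and to all mixed states.

## V. Equilibration of open quantum systems

For any initial state $\rho$ and $|f(t)|\le\theta<1$, Eq. (14) reads
$$
\langle\|\rho_S(t)-I/d_S\|_1\rangle\asymp|f(t)|^2\,\|\rho_S(0)-I/d_S\|_1+K(\rho-I/d),
$$
again with constants depending on $\theta$. Smallness of both terms is thus necessary and sufficient for closeness to the maximally mixed state. If $\rho$ is a normalized projector of rank $L\le d/2$, the second term is of order $\min\{1,\sqrt{d_S/(Ld_E)}\}$.

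Theorem 1 also describes the fluctuations after relaxation. Fix $d_S$ and $n$, and let $d_E\to\infty$, allowing $M\neq0$, the spectrum and the times to vary. Suppose that, for all $j,l$,
$$
f(t_j)\to0,\qquad f(t_j+t_l)\to0,\qquad|f(t_j-t_l)|^2\to C_{jl}.
$$
Then the variables $\sqrt d\,\mathrm{Tr}[a(\Delta_{t_j}-\langle\Delta_{t_j}\rangle)]/\|M\|$, with $a\otimes I\in\mathcal A$, converge jointly to centered Gaussians. The limits are independent for different $a$ and have covariance $C_{jl}$ in time.

To see this, replace $\Delta$ by $\Gamma$. The linear terms vanish in the limit. The remaining terms are quadratic forms in standard Gaussian variables, with bounded variance and operator norm $O(d^{-1/2})$. Their cumulants of order three and higher therefore tend to zero, and their covariance follows from Eqs. (A5) and (A6).

## VI. Conclusions

For Haar distributed eigenvectors, the random part of the propagator can be replaced by a Gaussian matrix inside the partial trace of a traceless operator. When $|f|$ is bounded away from one, this gives the joint law at $n$ times with relative error $O(n/\sqrt{d_E})$, whatever the size of the open system. Under the same condition, Eq. (14) gives the average trace norm up to constants.

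The dependence of the error on the dimensions is optimal for one time and $d_S\ge3$. We do not claim that the dependence on $n$ is optimal, and we have not evaluated the constants.

## Appendix A: Moments of invariant matrices

Here $X$ stands for $V[\Lambda]$ or $G[\Lambda]$ with $\|\Lambda\|_\infty\le2$, and $(Y,Z)=\mathrm{Tr}Y^\dagger Z$.

### 1. Decomposition of tensors

We use the Schur orthogonality relations [14] in the following form. If the law of $Z$ is invariant under a unitary representation of a compact group, its isotypic components $Z_\lambda$ are uncorrelated, and
$$
\langle|(T,Z_\lambda)|^2\rangle\le\|T_\lambda\|^2\langle\|Z_\lambda\|^2\rangle/d_\lambda .
$$
Here $d_\lambda$ is the dimension of the irreducible representation. For multiplicity one this is an equality, and it can be polarized for jointly invariant pairs.

Let $\mathbb F$ be the swap on $\mathcal H\otimes\mathcal H$ and $\Pi_\pm=(I\pm\mathbb F)/2$. An operator $Z$ on this space has four contractions, namely the partial traces of $Z$ and of $Z\mathbb F$. Write $Z=Z_{\rm top}+Z_{\rm low}$, where $Z_{\rm top}$ is the projection onto their common kernel.

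For $d\ge4$, the components $Z_{\epsilon\eta}=\Pi_\epsilon Z_{\rm top}\Pi_\eta$ belong to four inequivalent irreducible representations of $\mathcal U(d)$. Their highest weights begin with $(2)$ or $(1,1)$ and end with $(-2)$ or $(-1,-1)$. Their dimensions are $\frac14d^4[1+O(1/d)]$. The low part consists of four adjoint and two trivial representations [14].

On traceless arguments, the Gram matrix of the adjoints of the four contractions is $d$ times the identity plus the adjacency matrix of a 4-cycle. The Gram matrix of $I$ and $\mathbb F$ has eigenvalues $d^2\pm d$. Consequently, $\|Z_{\rm low}\|^2$ is at most $O(1/d)$ times the sum of the squared norms of the contractions. For traceless $Y,Y'$ this gives
$$
\|(Y\otimes Y')_{\rm low}\|^2\lesssim(\|YY'\|^2+\|Y'Y\|^2)/d. \tag{A1}
$$
Direct expansion gives
$$
4\|\Pi_\epsilon(Y\otimes Y')\Pi_\eta\|^2=\|Y\|^2\|Y'\|^2+\epsilon\|Y^\dagger Y'\|^2+\eta\|YY'^\dagger\|^2+\epsilon\eta|(Y,Y')|^2. \tag{A2}
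$$
Finally, $\mathrm{Tr}(AYNY')=(T,Y\otimes Y')$ with $T=(A^\dagger\otimes N^\dagger)\mathbb F$.

### 2. Second moments

For every tensor $T$,
$$
\mathrm{Var}\,(T,X\otimes X^\dagger)\lesssim\|T\|^2/d^2. \tag{A3}
$$
In the Gaussian model this is Wick's theorem. In the Haar model, the top and low parts of $X\otimes X^\dagger$ have squared norms $O(d^2)$ and $O(1)$, and its invariant part is constant. The Schur relations then give the bound.

If $A,N$ are traceless and $(Y,Y')$ is a jointly conjugation invariant pair of traceless matrices, then
$$
\langle|\mathrm{Tr}AYNY'|^2\rangle\lesssim d^{-4}\|A\|^2\|N\|^2\langle\|Y\|^2\|Y'\|^2\rangle. \tag{A4}
$$
The top part is bounded directly. For the adjoint part, Eq. (A1) gains a factor $1/d$ in each of the two tensors. The invariant part equals $-\mathrm{Tr}(AN)\mathrm{Tr}(YY')/(d^3-d)$.

For traceless Hermitian $A,N$, split $\xi=\mathrm{Tr}(AXNX^\dagger)$ into the real variables $\xi_{\rm top}+\xi_{\rm low}$, according to the decomposition of $T$. The variable $\xi_{\rm top}$ is centered. It is uncorrelated with all linear functions of the family $X[\cdot]$ and with all low parts. By Eqs. (A1) and (A3),
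$$
\mathrm{Var}\,\xi_{\rm low}\lesssim\|A\|_\infty^2\|N\|^2/d^3. \tag{A5}
$$
For a second such variable $\xi'$, built from $A',N',\Lambda'$, both models satisfy
$$
\begin{aligned}
\langle\xi_{\rm top}\xi'_{\rm top}\rangle={}&d^{-2}\big[|\mathrm{tr}\Lambda^\dagger\Lambda'|^2\,\mathrm{Tr}AA'\,\mathrm{Tr}NN'+|\mathrm{tr}\Lambda\Lambda'|^2\,\mathrm{Tr}AN'\,\mathrm{Tr}A'N\big]\\
&+O(d^{-3}\|A\|\|A'\|\|N\|\|N'\|).
\end{aligned}\tag{A6}
$$
Indeed, Eq. (A1) and the expansion leading to Eq. (A2) give
$$
\big\langle\big((X\otimes X^\dagger)_{\epsilon\eta},(X'\otimes X'^\dagger)_{\epsilon\eta}\big)\big\rangle=\tfrac14d^2\big(|\mathrm{tr}\Lambda^\dagger\Lambda'|^2+\epsilon\eta|\mathrm{tr}\Lambda\Lambda'|^2\big)+O(d).
$$
In the Gaussian case we used that $\|G\|_\infty$ has bounded moments and that traces of products of two Gaussian matrices have bounded variance. Now insert this into the Schur relations. Up to $O(\|T\|\|T'\|/d)$, the sum of $(T'_{\epsilon\eta},T_{\epsilon\eta})$ is $(T',T)$, and the sum weighted by $\epsilon\eta$ is $(T',\mathbb FT\mathbb F)$. This proves Eq. (A6).

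For Hermitian $B$, and $Y=\Phi(XB)$ or $Y=\Phi(XBX^\dagger)$, we obtain
$$
\langle\|Y-\langle Y\rangle\|^2\rangle\lesssim\|B\|^2/d_E,\qquad\langle\|Y\|_1^2\rangle\lesssim\|B\|_1^2. \tag{A7}
$$
The first bound follows from Eqs. (2), (3) and (A3). The second follows from $\|\Phi(Z)\|_1\le2\|Z\|_1$.

### 3. Operator norms

For Hermitian $B$,
$$
\begin{aligned}
\langle\|\Phi(XBX^\dagger)-\langle\Phi(XBX^\dagger)\rangle\|_\infty^4\rangle^{1/4}&\lesssim\|B\|/\sqrt d+\|B\|_\infty/d_E,\\
\langle\|\Phi(XB)\|_\infty^4\rangle^{1/4}&\lesssim(\|\mathrm{Tr}_EB^2\|_\infty/d_E)^{1/2}.
\end{aligned}\tag{A8}
$$
Every real 1-Lipschitz function of $X$ deviates from its mean by more than $y$ with probability at most $2e^{-cdy^2}$, where $c$ is universal. This is Gaussian concentration for $G$, and concentration on $\mathcal U(d)$ [15] for $V$. For a centered vector with this property, Adamczak's Hanson-Wright inequality [16] states that a quadratic form with matrix $\mathsf Q$ deviates from its mean by $\lesssim(\sqrt y\|\mathsf Q\|+y\|\mathsf Q\|_\infty)/d$, with probability at least $1-2e^{-y}$.

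For a unit vector $u\in\mathcal H_S$, the form $u^\dagger\mathrm{Tr}_E(XBX^\dagger)u$ has $\|\mathsf Q\|\lesssim\sqrt{d_E}\|B\|$ and $\|\mathsf Q\|_\infty\le\|B\|_\infty$. For unit vectors $u,v$, the linear form $u^\dagger\mathrm{Tr}_E(XB)v$ has Lipschitz constant at most $\|\mathrm{Tr}_EB^2\|_\infty^{1/2}$. A union bound over a $1/4$-net of size $9^{2d_S}$, followed by integration of the tails, proves Eq. (A8).

## Appendix B: Gaussian approximation for the small eigenvalues

### 1. A coupling from integration by parts

On $\mathcal U(d)$, let $\partial_\sigma$ denote differentiation along $e^{is\sigma}W$, where $\sigma$ runs through an orthonormal basis of Hermitian matrices. Put
$$
\nabla F\cdot\nabla F'=\sum_\sigma\partial_\sigma F\,\partial_\sigma F',\qquad\mathcal L=\sum_\sigma\partial_\sigma^2 .
$$
On matrix elements of highest weight $\lambda$, the operator $-\mathcal L$ has the Casimir eigenvalue $\sum_i\lambda_i(\lambda_i+d+1-2i)$. This is $2d$ for the adjoint representation, and $4d$ or $4d\pm4$ for the top representations. Its smallest nonzero value is $d$, which gives the Poincaré inequality
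$$
\mathrm{Var}F\le\langle\|\nabla F\|^2\rangle/d. \tag{B1}
$$
In the Gaussian model, $\nabla$ is the ordinary gradient in standard Gaussian coordinates and $\mathcal L$ is the Ornstein-Uhlenbeck generator.

The next lemma is a coordinatewise version of the bound of Ledoux, Nourdin and Peccati [17] on the Wasserstein distance by the Stein discrepancy. The use of approximate Laplace eigenfunctions follows Meckes [18], and the subsequent use of Eq. (B1) follows Chatterjee [19].

**Lemma 3.** *Let $\zeta=(\zeta_b)$ be a finite orthonormal family of real centered polynomials on either probability space. It can be coupled with a standard Gaussian vector $\gamma$ so that, simultaneously for all complex vectors $c$ and all $\lambda>0$, the function $F=c\cdot\zeta$ satisfies*
$$
\langle|F-c\cdot\gamma|^2\rangle^{1/2}\le2\langle|F+\lambda^{-1}\mathcal LF|^2\rangle^{1/2}+\lambda^{-1}\Big(\sum_b\mathrm{Var}(\nabla F\cdot\nabla\zeta_b)\Big)^{1/2}.
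$$

*Proof.* Let $\gamma'$ be an independent standard Gaussian vector, and put $\zeta_s=\zeta\cos s+\gamma'\sin s$ for $0\le s\le\pi/2$. The laws of $\zeta_s$ solve the continuity equation. The velocity $v_s$ is the conditional mean of $-\zeta\sin s+\gamma'\cos s$ given $\zeta_s$.

Put $R=F+\lambda^{-1}\mathcal LF$ and $\tau_b=\lambda^{-1}\nabla F\cdot\nabla\zeta_b$. For a test function $\chi$, two integrations by parts give
$$
\langle(F-R)\chi(\zeta_s)\rangle=\cos s\,\langle\tau\cdot\nabla\chi(\zeta_s)\rangle=\cot s\,\langle(\tau\cdot\gamma')\chi(\zeta_s)\rangle .
$$
Hence $c\cdot v_s$ is the conditional mean of $-R\sin s+(c-\tau)\cdot\gamma'\cos s$. Since $c_b-\langle\tau_b\rangle=\langle R\zeta_b\rangle$, Bessel's inequality bounds its $L^2$ norm by
$$
\langle|R|^2\rangle^{1/2}(\sin s+\cos s)+\Big(\sum_b\mathrm{Var}\,\tau_b\Big)^{1/2}\cos s .
$$
The superposition principle [20, Theorem 8.2.1] states that a weakly continuous solution of the continuity equation with square integrable velocity consists of the marginals of a random integral curve of that velocity. The endpoints of this curve form the required coupling, and integration over $s$ gives the bound. ∎

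### 2. Estimates for words

Choose real traceless diagonal matrices $h_1,\dots,h_p$, with $p\le2n$ and $\mathrm{tr}\,h_ah_b=\delta_{ab}$, whose complex span contains all $\Lambda_j$. Each $\Lambda_j$ is then of the form $\sum_a\alpha_ah_a$ with $|\alpha|\le1$. Write $H_a$ for $V[h_a]$ or $G[h_a]$, according to the model. The Gaussian $H_a$ are independent GUE matrices.

In the Haar model, a *word* is a product of boundedly many fixed matrices and diagonal matrices conjugated by $W$. Its *weight* is the product of their operator norms. A conjugated factor $Y$ satisfies $\partial_\sigma Y=i[\sigma,Y]$. Up to phases, the gradient of the trace of a word is therefore a sum of boundedly many cyclic rotations of that word.

Let $w_l$ be the columns of $W$, and let $Y$ be a word of weight $\omega$. For a fixed unit vector $u$, the function $u^\dagger Yw_l$ has mean zero, because the phase of $w_l$ is uniform and does not affect $Y$. Its gradient is $O(\omega)$. Equation (B1) and summation give, for fixed $B$,
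$$
\langle\|BYw_l\|^2\rangle\lesssim\omega^2\|B\|^2/d,\qquad\langle\|BYH_a\|^2\rangle\lesssim\omega^2\|B\|^2. \tag{B2}
$$

Let $F$ be the trace of a word of weight $\omega$, and let $L=\mathrm{Tr}BH_a$ with $B$ traceless. Each word in the gradient of $\nabla F\cdot\nabla L$ contains the two factors $B$ and $H_a$ of $L$ once. Apply Eq. (B2), or its adjoint, to the part of the word between them. Equations (B1) and (3) then give
$$
\mathrm{Var}(\nabla F\cdot\nabla L)\lesssim\omega^2\,\mathrm{Var}\,L. \tag{B3}
$$

### 3. Proof of Lemma 1

Assume $N\ne0$. In either model, let $\mathcal F$ be spanned by two kinds of functions:

- the linear functions $\mathrm{Tr}BH_a$, where $B$ is the traceless part of $NAQ$ or of its adjoint, with $A\in\mathcal A$;
- the centered quadratic functions $\mathrm{Tr}(AH_aNH_b)$, with $A\in\mathcal A$.

This space is closed under complex conjugation.

*Step 1: A well conditioned spanning list.* Put $N_\parallel=\mathrm{Tr}_EN\otimes I/d_E$ and $N_\perp=N-N_\parallel$. Form a list $(\xi_\beta)$ from an orthonormal basis of the linear functions, each of the form $\mathrm{Tr}BH_a$, and from the centered functions
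$$
\sqrt d\,\mathrm{Tr}(A'H_aN'H_b),\qquad A'\in\mathcal A,\quad N'\in\{N/\|N\|,\ N_\perp/\|N_\perp\|\}. \tag{B4}
$$
The second choice of $N'$ is omitted if $N_\perp=0$. The list has $O(n^2d_S^2)$ members. We claim that each $\zeta\in\mathcal F$ can be written as
$$
\zeta=\sum_\beta c_\beta\xi_\beta,\qquad|c|^2\lesssim\mathrm{Var}\,\zeta. \tag{B5}
$$

Up to a constant, $\zeta=L+\sum_{ab}\mathrm{Tr}(A_{ab}H_aNH_b)$, with $L$ linear and $A_{ab}\in\mathrm{span}\,\mathcal A$. Let $T_{ab}=(A_{ab}^\dagger\otimes N)\mathbb F$, and let $T^\pm_{ab}=(T_{ab}\pm T_{ba})/2$. In both models,
$$
\mathrm{Var}\,\zeta\gtrsim d^{-2}\sum_{ab}\big(\|(T^+_{ab})_{++}\|^2+\|(T^-_{ab})_{+-}\|^2+\|(T^-_{ab})_{-+}\|^2\big),\qquad
\mathrm{Var}(\zeta-L)\lesssim d^{-2}\sum_{ab}\|T_{ab}\|^2. \tag{B6}
$$

In the Gaussian model, the linear and quadratic parts are uncorrelated. By Wick's theorem, the variance of the quadratic part is comparable to $d^{-2}\sum_{ab}\|\mathcal P(T_{ab}+\mathbb FT_{ba}\mathbb F)\|^2$. Here $\mathcal P$ projects both factors onto traceless matrices, so its range contains the top space. This gives Eq. (B6).

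In the Haar model, an irreducible summand $\lambda$ contributes a function with second moment
$$
d_\lambda^{-1}\sum_i\Big\|\Big(\sum_{ab}z^i_{ab}\,h_a\otimes h_b\Big)_\lambda\Big\|^2,
$$
where $z^i_{ab}$ are the conjugated coordinates of $(T_{ab})_\lambda$ in an orthonormal basis. The diagonal tensor $Z=\sum z_{ab}h_a\otimes h_b$ has $\|Z\|^2=d^2|z|^2$. Its contractions have norm at most $\|Z\|$, so $\|Z_{\rm low}\|^2\lesssim d|z|^2$. Together with Eq. (A1), this gives the upper bound in Eq. (B6).

Only the symmetric part of $z$ contributes to $Z_{++}$, and for symmetric $z$ we have $\|\Pi_+Z\Pi_+\|^2\ge\|Z\|^2/2$. Only the antisymmetric part contributes to $Z_{\pm\mp}$, and for antisymmetric $z$ we have $\|\Pi_\pm Z\Pi_\mp\|^2=\|Z\|^2/2$. This gives the lower bound for large $d$.

By Eqs. (A1) and (A2), traceless $Y,Y'$ satisfy, for large $d$,
$$
\|(Y\otimes Y')_{++}\|^2\gtrsim\|Y\|^2\|Y'\|^2,\qquad\sum_\pm\|(Y\otimes Y')_{\pm\mp}\|^2\gtrsim\|Y\|^2\|Y'\|^2-|(Y,Y')|^2 .
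$$
For the second inequality one may assume $Y\perp Y'$, since neither side changes under $Y\to Y+cY'$.

Write $A_{ab}=S_{ab}+R_{ab}+\varrho_{ab}N_\parallel$. Here $S$ is symmetric in $a,b$, the arrays $R$ and $\varrho$ are antisymmetric, and $R_{ab}\perp N_\parallel$. We obtain
$$
\mathrm{Var}\,\zeta\gtrsim d^{-2}\sum_{ab}\big(\|S_{ab}+R_{ab}\|^2\|N\|^2+|\varrho_{ab}|^2\|N_\parallel\|^2\|N_\perp\|^2\big). \tag{B7}
$$
The function $\mathrm{Tr}(N_\parallel H_aN_\parallel H_b)$ is symmetric in $a,b$. So $N$ may be replaced by $N_\perp$ in the terms containing $\varrho$. This expresses $\zeta-L$ through the functions (B4), with $|c|^2$ equal to the right side of Eq. (B7). The upper bound in Eq. (B6), applied with $N$ and with $N_\perp$, gives $\mathrm{Var}(\zeta-L)\lesssim\mathrm{Var}\,\zeta$. Hence $\mathrm{Var}\,L\lesssim\mathrm{Var}\,\zeta$, which proves Eq. (B5).

The coefficients of minimal norm in Eq. (B5) depend linearly on $\zeta$. Therefore every positive semidefinite form $\mathsf q$ and every orthonormal basis $(\zeta_b)$ of $\mathcal F$ satisfy
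$$
\sum_b\mathsf q(\zeta_b)\lesssim\sum_\beta\mathsf q(\xi_\beta). \tag{B8}
$$

*Step 2: Gradient products in the Haar model.* Fix $j$, and let $F_A$ be either $\mathrm{Tr}(AQV_jN)$ or the centered version of $\mathrm{Tr}(AV_jNV_j^\dagger)$. We show that
$$
\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\mathrm{Var}(\nabla F_A\cdot\nabla\xi_\beta)\lesssim\mu^2. \tag{B9}
$$
For linear $\xi_\beta$ this is Eq. (B3).

The gradient of $F_A$ is a sum of words $\Omega$. Each contains $A$ once and $N$ once, and its other factors have norm at most one. Thus $\nabla F_A\cdot\nabla\mathrm{Tr}(A'H_aN'H_b)$ is a sum of terms $\pm\mathrm{Tr}(YH_aZH_b)$ of two types:

- $Y\in\{\Omega A',A'\Omega\}$ and $Z=N'$, for which we put $(\mu_Y,\mu_Z)=(\mu,1)$;
- $Y=A'$ and $Z\in\{\Omega N',N'\Omega\}$, for which we put $(\mu_Y,\mu_Z)=(1,\mu)$.

Let a bar denote the average over both $W$ and $A$, and let $Y_{il}=w_i^\dagger Yw_l$. We claim that, for all $i,l$,
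$$
\overline{|Y_{il}|^2}\lesssim\mu_Y^2/d,\qquad\overline{|Z_{il}|^2}\lesssim\mu_Z^2/d^2. \tag{B10}
$$
For fixed $A$, the variances obey these bounds by Eq. (B1). Indeed, the gradient of $Y_{il}$ is $O(\mu_Y)$. If $Z=Z_1N'Z_2$, each term in the gradient of $Z_{il}$ contains $w_i^\dagger Z_1N'$ or $N'Z_2w_l$ as a factor, so Eq. (B2) applies.

The means over $W$ vanish for $i\ne l$, by phase invariance. They also vanish when $\Omega$ is absent, because $A'$ and $N'$ are traceless. In the remaining cases, Eq. (B2) and the Cauchy-Schwarz inequality give, for an arbitrary operator $A=a\otimes I$,
$$
|\langle Y_{ii}\rangle|\lesssim\|a\|_\infty\|N\|/\sqrt d,\qquad|\langle Z_{ii}\rangle|\lesssim\|a\|_\infty\|N\|/d .
$$
In the second bound, Eq. (B2) is used once for $N$ and once for $N'$.

These means are linear in $a$. A linear functional bounded by $\omega\|a\|_\infty$ has the form $\mathrm{Tr}(ay)$ with $\|y\|\le\|y\|_1\le\omega$. By Eq. (2), its mean square over $\mathcal A$ is $O(\omega^2/d_S)$. Since $\|N\|^2/d_S\le\mu^2$, Eq. (B10) follows.

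We now bound the cyclic rotations of $YH_aZH_b$. A rotation obtained by cutting within $Y$, or at one of its ends, has norm $\lesssim\mu_Y\|H_aZH_b\|$. By Eq. (B10) and $\mathrm{Tr}h_a^2=d$, its mean square is $O(\mu^2)$.

A rotation obtained by cutting within $Z$ is bounded, possibly after taking the adjoint and interchanging $a$ and $b$, by $\omega'\|N'Z'H_bYH_a\|$. Here $Z'$ is a word of some weight $\omega$, and $\omega\omega'\lesssim\mu_Z$. For a fixed unit vector $u$, the function $u^\dagger Z'H_bYw_l$ is centered. Equations (B1), (B2) and (B10) give
$$
\overline{|u^\dagger Z'H_bYw_l|^2}\lesssim\frac1d\Big(\omega^2\,\overline{\|H_bYw_l\|^2}+\mu_Y^2\,\overline{\|u^\dagger Z'H_b\|^2}\Big)\lesssim\frac{\omega^2\mu_Y^2}{d}.
$$
Summing over eigenbases of $N'$ and $H_a$ shows that this rotation also has mean square $O(\mu^2)$. One more application of Eq. (B1) proves Eq. (B9).

*Step 3: Gradient products in the Gaussian model.* Here $\mathrm{Var}(\nabla F_A\cdot\nabla\xi_\beta)\lesssim\mu^2/d^2$ for every $A$.

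If $F_A$ is quadratic, its matrix $\mathsf Q$ in standard Gaussian coordinates has $\|\mathsf Q\|_\infty\lesssim\mu/d$. Wick's theorem bounds the variance by $O(\|\mathsf Q\|_\infty^2\mathrm{Var}\,\xi_\beta)$, and $\mathrm{Var}\,\xi_\beta\lesssim1$.

If $F_A$ and $\xi_\beta$ are both linear, the variance is zero. If $F_A$ is linear and $\xi_\beta$ is of the form (B4), then
$$
\nabla F_A\cdot\nabla\xi_\beta=\frac{d^{3/2}}{d^2-1}\big[\alpha_a\mathrm{Tr}(A'BN'H_b)+\alpha_b\mathrm{Tr}(A'H_aN'B)\big],
$$
where $B$ is the traceless part of $NAQ$. Since $\|B\|_\infty\lesssim\mu$, Eq. (3) gives the bound.

*Step 4: Comparison of the two models.* Apply Lemma 3 to $\mathcal F$ in each model. In the Gaussian model, take $\lambda=1$ for linear and $\lambda=2$ for quadratic $F_A$; the first term in Lemma 3 then vanishes. In the Haar model, take $\lambda=2d$ and $\lambda=4d$. The square of the first term is then zero or $O(\|N\|^2/d^3)$, by Eqs. (A3) and (A5).

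By Eq. (B8) and Steps 2 and 3, the functions $F_A$ in each model, for all $j$ together, are coupled to a Gaussian vector with the same covariance. For each $j$, the mean square error averaged over $A$ is
$$
O(n^2d_S^2\mu^2/d^2). \tag{B11}
$$

It remains to couple the two Gaussian vectors. Their linear coordinates have the same law by Eq. (3). Each quadratic coordinate can be realized as a top part plus a low part, with the top parts independent of the linear coordinates. The low parts have variance $O(\|N\|^2/d^3)$.

By Eq. (A6), the covariance matrices $\Sigma,\Sigma'$ of the top parts, indexed by $(j,A)$, satisfy $\|\Sigma-\Sigma'\|_\infty\lesssim n\|N\|^2/d^2$. Realize them as $\Sigma^{1/2}\gamma$ and $\Sigma'^{1/2}\gamma$ with the same $\gamma$. Operator monotonicity of the square root gives $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_\infty^2\le\|\Sigma-\Sigma'\|_\infty$. All these errors are within the bound (B11).

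The means removed from the quadratic functions agree in the two models, by Eq. (3). Composing the three couplings and using Eq. (2) proves Lemma 1. ∎

## Appendix C: Coupling of rows and columns

We prove Lemma 2. Coupling Haar columns to Gaussian columns by orthonormalization is classical; see Ref. [21]. Here the remaining block must also be kept nearly independent of those columns.

Let $\iota$ be an isometry from $\mathbb C^k$ onto the range of $P$. We use the matrices $h_a$ of Appendix B and write $\Lambda=\sum_a\alpha_ah_a$ for any one of the $\Lambda_j$.

*The corner.* The corners $PV[h_a]P$ depend only on the Haar isometry $R=W^\dagger\iota$. Apply Lemma 3 to the space of linear functions of these corners, which has dimension at most $pk^2$. By Eq. (B3), we obtain a coupling of $R$ with the Gaussian corners such that
$$
\langle|\mathrm{Tr}B(V-G)|^2\rangle\lesssim nk^2\|B\|_\infty^2/d^2\qquad\text{whenever }B=PBP .
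$$
Taking $B=P$, and also summing over the Weyl unitaries on the range of $P$, gives
$$
\langle|\mathrm{Tr}P(V-G)|^2\rangle\lesssim nk^2/d^2,\qquad\langle\|P(V-G)P\|^2\rangle\lesssim nk^3/d^2. \tag{C1}
$$
We keep only $R$ and the Gaussian corners from this step, and now construct the rest of $W$.

*The unitaries.* Form the $d\times pk$ matrix
$$
Y=(I-RR^\dagger)[h_1R,\dots,h_pR]=J|Y|,
$$
where $J$ is a measurably chosen isometry with $R^\dagger J=0$. Independently, sample the Gaussian blocks
$$
Z=\big[QG[h_1]\iota,\dots,QG[h_p]\iota\big]=S|Z| .
$$
The isometry $S$ into the range of $Q$ is uniformly distributed. These blocks and the Gaussian corners determine all $G_j^\partial$.

Take an independent Haar unitary $W'$. Choose a unitary $O$ with $OW'[R,J]=[\iota,S]$ that is the identity on the orthogonal complement of the columns of these two isometries. We choose it as a measurable function of $W'[R,J]$ and $S$. Put $W=OW'$.

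Given $R$ and the Gaussian data, the law of $W$ is invariant under right multiplication by unitaries fixing $[R,J]$. It is therefore uniform subject to $W[R,J]=[\iota,S]$. Averaging first over $S$ and then over $R$ shows that $W$ is Haar distributed.

Let $V=W\Lambda W^\dagger$ and $V'=W'\Lambda W'^\dagger$. Since $O-I$ has rank at most $2(p+1)k$,
$$
\|V-V'\|^2\lesssim nk. \tag{C2}
$$

*The off-diagonal blocks.* With $\hat\alpha=\alpha\otimes I_k$, we have $Q(V-G)\iota=S(|Y|-|Z|)\hat\alpha$. The inverses of $|Y|+I$ and $|Z|+I$ are contractions, so
$$
\|Q(V-G)P\|\le\|(Y^\dagger Y-I)\hat\alpha\|+\|(Z^\dagger Z-I)\hat\alpha\| .
$$
The $b$th block of $(Y^\dagger Y-I)\hat\alpha$ is
$$
R^\dagger(h_b\Lambda-\alpha_bI)R-(R^\dagger h_bR)(R^\dagger\Lambda R).
$$
The matrices $h_b\Lambda-\alpha_bI$ and $h_b$ are traceless, with squared norms at most $d$. By Eq. (3), each block has mean square norm $O(k^2/d)$.

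The matrix $Z$ has independent complex Gaussian entries of variance $\kappa=d/(d^2-1)$ in the range of $Q$. Hence
$$
\langle\|(Z^\dagger Z-I)\hat\alpha\|^2\rangle=|\alpha|^2\big[pk^2d'\kappa^2+k(d'\kappa-1)^2\big]\lesssim nk^2/d .
$$
The same estimates apply to $\Lambda^\dagger$. Therefore
$$
\langle\|Q(V-G)P\|^2\rangle+\langle\|P(V-G)Q\|^2\rangle\lesssim nk^2/d. \tag{C3}
$$

*Symmetrization.* Conjugate all $V_j$, $V'_j$ and $G_j^\partial$ by one independent Haar unitary commuting with $P$. This preserves the marginal laws, the independence of $(V'_j)$ from $(G_j^\partial)$, and Eqs. (C1)–(C3).

Under this group, the traceless matrices split into five inequivalent irreducible subspaces. They are the two traceless diagonal blocks, the two off-diagonal blocks, and the line through $P/k-Q/d'$. Their dimensions are $k^2-1$, $d'^2-1$, $kd'$, $kd'$ and $1$. By Eqs. (C1)–(C3), the mean square norm of $\mathcal E=V-G^\partial-V'^\circ$ in each subspace, divided by its dimension, is $O(nk/d^2)$. The Schur relations now give Eq. (9). ∎
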